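# Recruitment with a Soft Target: Near-Optimal Offers and the Cost of Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee sends one batch of offers, each candidate accepts independently with a known probability, and hires beyond a target number are penalized. For the one-sided linear penalty, Kehne, Procaccia and Wang gave a constant-factor approximation to the best expected net value. The exponent of its runtime grows with the inverse of the smallest acceptance probability. We give a deterministic $(1-\epsilon)$-approximation that runs in time $\mathrm{poly}(|\mathcal I|)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$ on every instance $\mathcal I$. It also handles the one-sided quadratic penalty and all higher integer powers. We then show that a quasi-polynomial dependence on $1/\epsilon$ is necessary. Under the Exponential Time Hypothesis, the linear case admits no scheme with runtime $\exp(O(\log^{c}(|\mathcal I|/\epsilon)))$ for any $c<3/2$, and in particular no FPTAS.

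## 1 Introduction

A doctoral program that wants twenty new students may admit forty, expecting half to go elsewhere. If too many enroll, it has to find funding for them. Choosing whom to admit therefore means weighing the quality of each applicant against the risk that the applicant adds to the whole batch.

Kehne, Procaccia and Wang [9] formalize this decision. Candidate $i$ has value $x_i$ and accepts with probability $p_i$. The committee maximizes the expected value of those who accept, minus $\lambda$ times an expected loss for missing a target $M$. Their main result concerns the loss $L_1^+$, which counts acceptances in excess of $M$. It is a constant-factor approximation with runtime

$$n^{O\left(p_{\min}^{-2}\,\max\{1,\ \log(1/p_{\min}),\ \log(\lambda/x_{\max})\}\right)}$$

[9, Theorem 4]. A single long-shot candidate, or a steep penalty, makes this bound superpolynomial. We ask how well the problem can be approximated without assumptions on the instance.

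### 1.1 Our Approach and Results

In Section 3.1 we improve the ratio and the runtime together. Theorem 1 achieves ratio $1-\epsilon$ in time $\mathrm{poly}(|\mathcal I|)\cdot\exp(O(\log^2(1/\epsilon)))$. The degree of the polynomial does not depend on $\epsilon$, $p_{\min}$ or $\lambda/x_{\max}$. The theorem also covers the quadratic loss $L_2^+$, for which [9] gives no multiplicative guarantee. The difficulty is that the penalty may come from an exponentially unlikely event. We reweight the distribution so that this event becomes typical, and match moments after reweighting.

In Section 3.2 we show that the problem is NP-hard, and that under the Exponential Time Hypothesis (ETH) the power $2$ of the logarithm cannot be lowered below $3/2$ (Theorem 2). The problem has no constraints, so a reduction must enforce everything through the curvature of the penalty. This curvature punishes deviations in odd moments but *rewards* deviations in even ones. We build the probabilities from roots of unity so that the first moment to deviate is always odd.

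### 1.2 Related Work

The closest work besides [9] is that of Epstein and Ma [6], who study the $L_1^+$ model under the name *simultaneous offering*. They analyze value-threshold policies when $x_i/\lambda$ is bounded below, and obtain ratios that tend to one as $M$ grows. They also note that they know of no hardness result for the model. Purohit et al. [14] consider offers made over several rounds under a hard capacity.

Approximation schemes exist for several neighboring problems, including expected utility maximization [10] and expected top-$k$ sums [11]. Our dynamic program follows De [4], who matches moments to solve chance-constrained knapsack with Bernoulli sizes. That algorithm builds on Daskalakis and Papadimitriou [3], takes time $\mathrm{poly}(n)(1/\epsilon)^{O(\log^2(1/\epsilon))}$, and has *additive* error in the overflow probability. Additive error does not suffice here, because $\lambda$ can be exponentially large. Splitting the probabilities at $1/2$ and expanding the logarithm of the characteristic function is an idea of Diakonikolas et al. [5]. Exponential tilting is classical; Peres et al. [13] use it to compute tails of Bernoulli sums.

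On the hardness side, matching several prescribed power sums is studied in [7, 16], where the equations are part of the problem. Our parity argument is a characteristic-zero analogue of the fact that the even syndromes of a binary BCH code are determined by the odd ones [12]. We also use two-phase routing in the style of Valiant and Brebner [15].

## 2 Problem Formulation

An instance $\mathcal I=(x,p,\lambda,M)$ has $n$ items with rational values $x_i$ and probabilities $p_i$, a rational $\lambda>0$, and an integer $M\ge1$. Its bit length is $|\mathcal I|$. Let $Z_i\sim\mathrm{Ber}(p_i)$ be independent. For $S\subseteq[n]$, let $X_S:=\sum_{i\in S}Z_i$ and $\mu_S:=\mathbb E X_S$. The objective is

$$U(S):=R(S)-\lambda V(S),\qquad R(S):=\sum_{i\in S}p_ix_i,\qquad V(S):=\mathbb E\,\rho(X_S).$$

For an integer $r\ge1$, the loss $L_r^+$ is $\rho(j)=(j-M)_+^r$. We write $S^*$ for an optimal selection, so $U(S^*)\ge U(\emptyset)=0$. Items with $x_i\le0$ or $p_i=0$ never help, and we assume that they have been removed.

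## 3 Theoretical Results

### 3.1 An Approximation Scheme for One-Sided Losses

**Theorem 1.** *Fix an integer $r\ge1$ and consider the $L_r^+$ loss. For every instance $\mathcal I$ and $\epsilon\in(0,\frac12)$, Algorithm 1 returns a selection $S$ with $U(S)\ge(1-\epsilon)U(S^*)$ in deterministic time $\mathrm{poly}(|\mathcal I|)\cdot(1/\epsilon)^{O(\log(1/\epsilon))}$.*

The proof is in Appendix A.2. The algorithm groups selections by a short signature and keeps the one with the highest reward in each group.

Fix an integer $D\ge3$ and let $\eta:=2^{-D}$. For a *tilt* $z\ge1$, define

$$a_i:=1-p_i+p_iz,\qquad q_i:=p_iz/a_i,\qquad y_i:=\min\{q_i,1-q_i\}.$$

Item $i$ is *high* if $q_i>1/2$, and *low* otherwise. Given also a *scale* $s\in[n]$, the *signature* of item $i$ consists of:

- the integer $\lfloor\log_{1+\eta/n}a_i\rfloor$;
- the indicator that $i$ is high;
- a low block and a high block of $D$ coordinates each. The block matching the type of $i$ is
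$$\Big(\Big\lfloor \tfrac{ny_i}{\eta}\Big\rfloor,\Big\lfloor \tfrac{ny_i^2}{\eta}\Big\rfloor,\Big\lfloor \tfrac{y_i^3}{\eta^2s}\Big\rfloor,\dots,\Big\lfloor \tfrac{y_i^D}{\eta^2s}\Big\rfloor\Big),$$
and the other block is zero.

The signature of a set is the sum over its items. It is *admissible* if coordinates $3,\dots,D$ of both blocks are at most $\eta^{-2}$.

**Algorithm 1** TiltAndMatch (with a sufficiently large universal constant $c_0$)

1. Set $\delta\leftarrow\epsilon^2/36$ and $D\leftarrow\lceil c_0\log_2(1/\delta)\rceil$.
2. Start a list $\mathcal L$ with the set of the $\min\{M,n\}$ items of largest $p_ix_i$, and the set $\{i:x_i\ge\lambda\}$.
3. For each $s\in[n]$ and each $z=2^b(1+b'/n)$, with integers $0\le b\le r+1+\log_2(n/p_{\min})$ and $0\le b'<n$: add to $\mathcal L$ one set of maximum reward for every attainable admissible signature.
4. Return the member of $\mathcal L$ with the largest objective.

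This list approximates the whole tradeoff between reward and penalty, however small the penalty is.

**Proposition 1.** *The list $\mathcal L$ can be computed in time $\mathrm{poly}(|\mathcal I|)\cdot(1/\delta)^{O(\log(1/\delta))}$. For every $S\subseteq[n]$, it contains a set $T$ with $R(T)\ge R(S)$ and $V(T)\le(1+\delta)V(S)$.*

The proof is in Appendix A.3. To deduce Theorem 1, we must also deal with selections whose reward and penalty nearly cancel.

### 3.2 Hardness for the $L_1^+$ Loss

Exact optimization is hard even with one position.

**Proposition 2.** *Maximizing $U$ under the $L_1^+$ loss is NP-hard, even for $M=1$.*

The proof, in Appendix A.4, uses exponentially fine precision and so leaves room for an FPTAS. The next theorem excludes one.

**Theorem 2.** *Assume ETH, and let $c<3/2$. No deterministic algorithm computes a $(1-\epsilon)$-approximation for the $L_1^+$ loss in time $\exp(O(\log^c(|\mathcal I|/\epsilon)))$. This holds even if $\lambda=1$, all $x_i\in[\frac13,1]$, and all $p_i\in[\frac1{16},\frac12]$.*

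The proof is in Appendix A.5. Informally, we add many fair coins, with total standard deviation $\sigma$, and choose the other values to cancel the first-order change of the penalty around a reference selection. If the $j$th power sum of the selected probabilities is the first to deviate from its reference value, and deviates by $\kappa$, the objective changes by roughly $(-1)^j\kappa^2\sigma^{1-2j}$. The field automorphism $\zeta\mapsto\zeta^2$, for a root of unity $\zeta$, forces $j$ to be odd. The objective then tests many linear equations at once, and we use them to verify a graph coloring.

## 4 Discussion

Under ETH, the best dependence on $\epsilon$ for the $L_1^+$ loss lies between $\exp(\log^{3/2-o(1)}(1/\epsilon))$ and $\exp(O(\log^2(1/\epsilon)))$. We have not determined the exact exponent, and our lower bound is not proved for $r\ge2$. The constants in Algorithm 1 are large, and we make no claim about its practical speed.

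## A Proofs

### A.1 Preliminaries

We write $A\lesssim B$ if $A\le cB$ for a universal constant $c$, and $\mathrm i$ for the imaginary unit. Log-concave sequences are understood to have no internal zeros. Both $\rho$ and the mass function of a sum of independent Bernoulli variables are log-concave. That mass function, and hence $U(S)$, can be computed exactly in polynomial time by convolution [9, Lemma 5].

After rescaling the values, we may assume that $\lambda=1$. For the $L_1^+$ loss we then have

$$U(S)=\mathbb E\min\{X_S,M\}+\sum_{i\in S}p_i(x_i-1),\tag{1}$$

$$U(S\cup\{i\})-U(S)=p_i\big(x_i-\mathbb P(X_S\ge M)\big)\qquad(i\notin S).\tag{2}$$

By (2), some optimal selection contains every item with $x_i\ge1$.

### A.2 Proof of Theorem 1

We find a set $A$ with $U(A)\ge(1-\epsilon/2)U(S^*)$ that either lies in $\mathcal L$ or satisfies $V(A)\le\frac{18}{\epsilon}U(S^*)$. In the second case, Proposition 1 gives $T\in\mathcal L$ with

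$$U(T)\ge U(A)-\delta V(A)\ge(1-\epsilon)U(S^*).$$

The runtime also follows from Proposition 1.

**Case 1: $r\ge2$.** Form $S'$ by keeping each item of $S^*$ independently with probability $1/4$. Condition on the acceptances, and suppose that $X_{S^*}=M+j$ with $j\ge1$. Fix $j+1$ of the accepting items, and let $B$ count how many of them are kept. Then

$$\rho(X_{S'})\le(B-1)_+^r\le j^{r-2}B(B-1).$$

The last expression has mean $j^{r-1}(j+1)/16\le j^r/8$. Hence $\mathbb EV(S')\le V(S^*)/8$. Since $R(S^*)\ge V(S^*)$,

$$U(S^*)\ge\mathbb EU(S')\ge\tfrac14R(S^*)-\tfrac18V(S^*)\ge\tfrac18V(S^*).$$

We take $A=S^*$.

**Case 2: $r=1$.** Choose $S^*$ to contain $\{i:x_i\ge1\}$. By (2), every $i\in S^*$ has $x_i\ge\mathbb P(X_{S^*\setminus\{i\}}\ge M)$. Multiplying by $p_i$ and summing gives $R(S^*)\ge\mathbb E[X_{S^*}\mathbb 1\{X_{S^*}>M\}]$. Therefore

$$U(S^*)\ge M\cdot\mathbb P(X_{S^*}>M).\tag{3}$$

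For $A\subseteq S^*$, reveal the responses in order until the $(M+1)$st acceptance. The expected number of later acceptances is at most $\mu_A$, so

$$V(A)\le(1+\mu_A)\,\mathbb P(X_A>M)\le\frac{1+\mu_A}{M}\,U(S^*).\tag{4}$$

Let $K:=16/\epsilon$. If $\mu_{S^*}\le KM$, then $A=S^*$ works by (4).

Otherwise, delete items with $x_i<1$ from $S^*$ one at a time, for as long as the mean stays at least $KM$. Call the result $A$. Either $A=\{i:x_i\ge1\}\in\mathcal L$, or $\mu_A<KM+1$ and (4) gives the required bound on $V(A)$.

Chebyshev's inequality gives $\mathbb P(X_A\le M)\le4/\mu_A\le\epsilon/4$. Thus $U(S^*)\ge M/2$ by (3), and (1) yields

$$U(A)\ge U(S^*)-\epsilon M/4\ge(1-\epsilon/2)U(S^*).\qquad\square$$

### A.3 Proof of Proposition 1

If $|S|\le M$, the first set in Line 2 has zero penalty and reward at least $R(S)$. Assume from now on that $|S|>M$.

For a tilt $z$ and a set $A$, let $\pi_A$ be the mass function of $\sum_{i\in A}\mathrm{Ber}(q_i)$, with independent summands. Then $\pi_A(j)=\mathbb P(X_A=j)z^j/\prod_{i\in A}a_i$. With $\phi(j):=\rho(j)z^{-j}$, this gives

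$$V(A)=\Sigma_A\prod_{i\in A}a_i,\qquad\Sigma_A:=\sum_j\phi(j)\pi_A(j).\tag{5}$$

The following lemma, proved in Appendix A.3.1, says that equal signatures give close tilted distributions.

**Lemma 1 (Matching Lemma).** *Fix a tilt, and let $s=\lfloor\sum_{i\in S}y_i\rfloor+1$. If $T$ has the same signature as $S$, then $\|\pi_S-\pi_T\|_\infty\lesssim\eta^{1/200}\|\pi_S\|_\infty$.*

**Choosing the tilt.** Let $P(j):=\mathbb P(X_S=j)$, let $j_0$ maximize $\rho(j)P(j)$, and put

$$z^*:=\max\Big\{\frac{\rho(j_0+1)}{\rho(j_0)},\frac{P(j_0-1)}{P(j_0)}\Big\}\le\min\Big\{\frac{\rho(j_0)}{\rho(j_0-1)},\frac{P(j_0)}{P(j_0+1)}\Big\}.$$

A ratio with denominator zero is read as $+\infty$. Two of the four comparisons follow from log-concavity, and the other two from the choice of $j_0$. Hence the log-concave sequences $\rho(j)(z^*)^{-j}$ and $P(j)(z^*)^j$ both peak at $j_0$.

The first ratio defining $z^*$ lies in $[1,2^r]$. The second is at most $n/p_{\min}$. Indeed, turning the first rejection of an outcome into an acceptance multiplies its probability by at least $p_{\min}$, and this map is at most $n$-to-one.

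Line 3 therefore tries some $z\in[z^*,(1+1/n)z^*]$. For this $z$ and all $j,j'\in\{0,\dots,n\}$,

$$\pi_S(j)\le e\,\pi_S(j_0),\qquad\phi(j')\le e\,\phi(j)\ \text{ if $j$ lies between $j_0$ and $j'$}.\tag{6}$$

Take $s$ as in Lemma 1. The signature of $S$ is admissible because $\sum_{i\in S}y_i<s$. So $\mathcal L$ contains a set $T$ with the same signature and $R(T)\ge R(S)$. By Lemma 1 and (6),

$$\|\pi_S-\pi_T\|_\infty\le\beta^2\pi_S(j_0)\qquad\text{for some }0<\beta\lesssim\eta^{1/400}.$$

We have $\beta\le1/100$ when $c_0$ is large.

**Comparing the penalties.** The set $B:=\{j:\pi_S(j)\ge\beta\pi_S(j_0)\}$ is an interval containing $j_0$. On $B$ we have $\pi_T\le(1+\beta)\pi_S$.

Let $j_0+L$ be the first integer to the right of $B$. Then

$$\pi_T(j_0+L)\le2\beta\pi_S(j_0)\le4\beta\pi_T(j_0).$$

By log-concavity, $\pi_T(j+L)\le4\beta\pi_T(j)$ for all $j\ge j_0$. Together with (6), this shows that the terms of $\Sigma_T$ to the right of $B$ sum to at most $4e\beta\Sigma_T$. The same argument applies on the left, so

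$$\Sigma_T\le(1+\beta)\Sigma_S+8e\beta\,\Sigma_T.$$

The first signature coordinate gives $\prod_Ta_i\le e^\eta\prod_Sa_i$. By (5), for large enough $c_0$,

$$V(T)\le e^\eta\,\frac{1+\beta}{1-8e\beta}\,V(S)\le(1+\delta)V(S).$$

**Runtime.** There are $\mathrm{poly}(|\mathcal I|)$ pairs $(s,z)$, since $\log_2(1/p_{\min})\le|\mathcal I|$. Item signatures can be computed exactly in time $\mathrm{poly}(|\mathcal I|/\eta)$. Six coordinates of a signature take $\mathrm{poly}(|\mathcal I|/\eta)$ values each. In an admissible signature, the other $2D-4$ take at most $\eta^{-2}+1$ values each. Signatures are nonnegative and additive, so the usual knapsack dynamic program implements Line 3 in time $\mathrm{poly}(|\mathcal I|)\,2^{O(D^2)}$. $\square$

#### A.3.1 Proof of Lemma 1

The sums of $y_i$ over $S$ and over $T$ differ by at most $2\eta$, so both lie in $[s-2,2s]$.

**One block.** Restrict attention to the low items, or to the high items. For $A\in\{S,T\}$, let $\Psi_A(u):=\prod(1+y_iu)$ over those items of $A$. Let $\kappa_j$ be the difference between their sums of $y_i^j$ in $S$ and in $T$.

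We have $|\kappa_1|,|\kappa_2|\le\eta$. For $3\le j\le D$, the rounding error of item $i$ is at most $\min\{y_i^2,\eta^2s\}\le\eta\sqrt s\,y_i$, so $|\kappa_j|\le2\eta s^{3/2}$. For $j>D$ we have $|\kappa_j|\le2^{2-j}s$. Expanding the logarithms gives

$$|\log\Psi_S(u)-\log\Psi_T(u)|\lesssim\eta D\,(1+s^{3/2}|u|^3)\qquad(u\in\mathbb C,\ |u|\le1).\tag{7}$$

We will use $|e^w-e^{w'}|\le|w-w'|\max\{|e^w|,|e^{w'}|\}$. Since $|\Psi_A(u)|\le e^{2s|u|}$, the difference $|\Psi_S-\Psi_T|$ is $\lesssim\eta De^{4s}$ on $|u|=1$ and at most $2e^{8s}$ on $|u|=4$. Hadamard's three-circles theorem gives

$$|\Psi_S(u)-\Psi_T(u)|\lesssim\sqrt{\eta D}\,e^{6s}\qquad(|u|\le2).\tag{8}$$

**Fourier inversion.** Now let $u=e^{\mathrm i\omega}-1$ with $|\omega|\le\pi$, so that $\frac2\pi|\omega|\le|u|\le|\omega|$. If $h$ is the common number of high items, the characteristic function of $\pi_A$ is

$$\chi_A(\omega)=e^{\mathrm ih\omega}\,\Psi_A^{\rm low}(u)\,\Psi_A^{\rm high}(\bar u).$$

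The identity $|1+yu|^2=1-y(1-y)|u|^2$ shows that every factor has modulus at most one, and that $|\chi_A|\lesssim e^{-s|u|^2/4}$.

Where $|u|\le1$, inequality (7) gives

$$|\chi_S-\chi_T|\lesssim\eta D(1+s^{3/2}|u|^3)e^{-s|u|^2/4}.$$

The integral of this bound over $\omega$ is $\lesssim\eta D/\sqrt s$.

Where $|u|>1$, we have both $|\chi_S-\chi_T|\lesssim e^{-s/4}$ and, by (8), $|\chi_S-\chi_T|\lesssim\sqrt{\eta D}\,e^{6s}$. The geometric mean of these bounds, with weights $49/50$ and $1/50$, is $(\eta D)^{1/100}e^{-s/8}$.

Since $\eta D\lesssim\sqrt\eta$, inversion gives $\|\pi_S-\pi_T\|_\infty\lesssim\eta^{1/200}/\sqrt s$. Finally, $\pi_S$ has variance at most $s$, so $\|\pi_S\|_\infty\gtrsim1/\sqrt s$ by Chebyshev's inequality. $\square$

### A.4 Proof of Proposition 2

We use the familiar encoding of Subset Sum by a strictly concave function of a sum; compare [1] and [9, Theorem 2]. Given positive integers $t_1,\dots,t_n\le B$ and target $B$, set $M=\lambda=1$ and

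$$p_i=1-e^{-t_i/B},\qquad x_i=1-\frac{t_i}{eBp_i}\in(0,1).$$

By (1), $U(S)=1-e^{-y}-y/e$, where $y=\sum_{i\in S}t_i/B$. This concave function is maximized at $y=1$, and its second derivative on $[0,2]$ is at most $-e^{-2}$. Every set whose sum differs from $B$ therefore falls short of $1-2/e$ by at least $1/(2e^2B^2)$. Rounding the data to $O(\log(nB))$ bits preserves the gap. $\square$

### A.5 Proof of Theorem 2

Under ETH, 3-colorability of graphs with $n_0$ vertices and maximum degree four cannot be decided in time $2^{o(n_0)}$ [8, 2]. We reduce from this problem. We may assume that $c\ge1$. Fix a rational $\gamma\in(0,\frac1{10})$ with $2c<3-8\gamma$. Implicit constants may depend on $\gamma$, and $n_0$ is assumed large.

**Notation.** For odd $N$, let $\zeta:=e^{2\pi\mathrm i/N}$, $k:=(N-1)/2$, and $\theta_g:=2\pi g/N$. For a unit $a$ modulo $N$, let $\tau_a$ be the automorphism of $\mathbb Q(\zeta)$ with $\tau_a(\zeta)=\zeta^a$. We write $\varphi$ for Euler's function.

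Let $H$ be the group of units generated by $-1$ and $2$. Let $\mathcal O\subset\mathbb R$ consist of the elements of $\mathbb Z[\zeta]$ fixed by every $\tau_h$ with $h\in H$. An element of $\mathbb Z[\zeta]$ has *size* at most $B$ if it is a sum of at most $B$ terms $\pm\zeta^i$. Finally, put

$$d:=\lfloor N^{1-2\gamma}/4\rfloor,\qquad J:=\{hj:h\in H,\ |j|\le2d\}\subseteq\mathbb Z_N.$$

The first lemma, proved in Appendix A.5.1, supplies the modulus.

**Lemma 2 (Modulus Lemma).** *One can compute in time $\mathrm{poly}(n_0)$ an odd $N$ with $n_0\le N^{3-8\gamma}\le n_0^{1+o(1)}$ and the following properties.*

*(a) $|H|=O(\log N)$, and $N=N_1\cdots N_f$ with $2\le f=O(1)$ pairwise coprime factors in $[3,N^\gamma]$.*

*(b) If $q$ is one of these factors and $j\in\mathbb Z_N$ is not divisible by $q$, then $aj\notin J$ for some unit $a\equiv1\pmod{N/q}$.*

The second lemma, proved in Appendix A.5.2, expresses colorability as the vanishing of sine sums.

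**Lemma 3 (Encoding Lemma).** *In time $2^{O(N^2\log N)}$ one can compute $\ell\le d$ and lists $L_1,\dots,L_k\subset\mathcal O^\ell$, with entries of size at most $4N^4$, such that the following holds. For a choice of one vector $v(g)\in L_g$ for each $g$, let*

$$\Theta_{t,j}:=\sum_{g=1}^k2v_t(g)\sin(j\theta_g)\qquad(t\in[\ell],\ j\ge1).$$

*(a) If the graph is 3-colorable, some choice has $\Theta_{t,j}=0$ for all $t$ and all $j\le2d$.*

*(b) If some choice has $\Theta_{t,j}=0$ for all $t$ and all $j\le d$, the graph is 3-colorable.*

**The instance.** Let $\sigma:=2^{N\lceil\log_2N\rceil^2}$. From here on, $C$ denotes a bound of the form $N^{O(N)}$, which may change between occurrences. Note that $C=\sigma^{o(1)}$. We first use real numbers and round them at the end.

Set $\lambda=1$ and $M=2\sigma^2+1$. Create $4\sigma^2$ *filler items* with $(x_i,p_i)=(1,\frac12)$, and let $X$ count their acceptances. For each $g\in[k]$ and $v\in L_g$, create a *list item* with probability

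$$p_i:=\bar p_g+2\sin\theta_g\sum_{t=1}^\ell v_t\,\sigma^{-N-t},\qquad\text{where }\ \bar p_g:=\frac{3\sqrt2+2\cos\theta_g}{32}.$$

Then $|p_i-\bar p_g|\le C\sigma^{-N-1}$, and all $p_i$ and $\bar p_g$ of this kind lie in $[\frac1{16},\frac15]$.

Let $\Delta$ be the forward difference operator. For $\Psi(u)=\sum_j\Psi_ju^j$ analytic on $|u|\le4$, put

$$\Lambda(\Psi):=\sum_j\Psi_j\,\mathbb E[\Delta^j\rho(X)].$$

Newton's formula gives $\Lambda((1+u)^j)=\mathbb E\rho(X+j)$. Also $\Delta\rho(j)=\mathbb 1\{j\ge M\}$ and $\Delta^2\rho(j)=\mathbb 1\{j=M-1\}$. Fourier inversion, with $u=e^{\mathrm i\omega}-1$, therefore gives

$$\Lambda(u^2\Psi)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^{4\sigma^2}(\omega/2)\,\Psi(u)\,d\omega.\tag{9}$$

The kernel in (9) is at most $e^{-\sigma^2\omega^2/2}$.

Let $G(u):=\prod_{g=1}^k(1+\bar p_gu)$. List item $i$ receives the value

$$x_i:=\Lambda\big(G\cdot\log(1+p_iu)\big)/p_i.$$

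**Optimal selections are small.** Let $\pi_0:=\mathbb P(X=M-1)$, which is of order $1/\sigma$. Suppose that $\Psi=u+bu^2+\cdots$ is bounded by $e^{O(N)}$ on $|u|\le4$. Then $|(\Psi-u)/u^2-b|\le e^{O(N)}|u|$ for $|u|\le2$, and (9) gives

$$\Lambda(\Psi)=\mathbb P(X\ge M)+\pi_0\,(b+o(1)).$$

For the function defining $x_i$, we have $b=\sum_g\bar p_g-p_i/2\in[0,k/5]$. In particular, $x_i=\frac12+o(1)$. For any set $T'$ of $4k$ list items,

$$\mathbb P(X+X_{T'}\ge M)=\Lambda\Big(u\prod_{i\in T'}(1+p_iu)\Big),$$

and here $b=\mu_{T'}\ge k/4$. This probability thus exceeds the value of every list item. By (2), some optimal selection consists of all fillers and a set $T$ of at most $4k$ list items.

**Rewriting the objective.** For such a selection, let $h(u):=\sum_{i\in T}\log(1+p_iu)-\log G(u)$. Its penalty is $\Lambda(Ge^h)$, and its reward is $2\sigma^2+\Lambda(Gh)+\Lambda(G\log G)$. Its objective is therefore $U_0-F(T)$, where

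$$U_0:=2\sigma^2+\Lambda(G\log G)-\Lambda(G),\qquad F(T):=\Lambda\big(G\cdot(e^h-1-h)\big).$$

The next two lemmas determine the sign of $F(T)$. They are proved in Appendices A.5.3 and A.5.4.

**Lemma 4 (Curvature Lemma).** *Let $|T|\le4k$ and $\sigma^{-2N}\le\beta\le1$. Let $P$ be an even real polynomial of degree less than $N$, whose nonzero coefficients have absolute values in $[1/C,C]$. Suppose that*

$$h(u)/u=\beta\big(P(\sigma u)+O(C/\sigma)\big)\qquad\text{for all complex }0<|u|\le N^2/\sigma.\tag{10}$$

*If $P\ne0$, then $F(T)\ge\beta^2\sigma^{-1-o(1)}$. If $P=0$, then $|F(T)|\le\beta^2\sigma^{-2+o(1)}$.*

**Lemma 5 (Parity Lemma).**

*(a) Let $\alpha\in\mathbb Z^k$ be nonzero with $\sum_g|\alpha_g|\le5k$. The least $j\ge1$ with $\sum_g\alpha_g\bar p_g^{\,j}\ne0$ is odd and at most $k$. This sum has absolute value at least $1/C$.*

*(b) For a choice as in Lemma 3, let $A_{t,j}:=\sum_g2v_t(g)\sin\theta_g\,(-\bar p_g)^{j-1}$. For each $t$, the sequences $(A_{t,j})_{j\ge1}$ and $(\Theta_{t,j})_{j\ge1}$ have the same first nonzero index, if any. If this index $j$ is at most $N$, then it is odd and $|A_{t,j}|\ge1/C$.*

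Set $\beta_0:=\sigma^{1-N-2d}\ge\sigma^{-2N}$. In both cases below, $|u|\le N^2/\sigma$.

**Case 1: $T$ does not contain exactly one item from each list.** Let $\alpha_g+1$ be the number of its items from $L_g$. Then $\alpha\ne0$, and

$$\frac{h(u)}u=\sum_{j\ge1}\frac{(-u)^{j-1}}{j}\sum_g\alpha_g\bar p_g^{\,j}+O(C\sigma^{-N-1}).$$

By Lemma 5(a), the first nonzero term has an odd index $j\le k$. The later terms sum to $O(C\sigma^{-j})$. So (10) holds with $\beta=\sigma^{1-j}\ge\beta_0$ and a nonzero even monomial $P$. Lemma 4 gives $F(T)\ge\beta_0^2\sigma^{-1-o(1)}$.

**Case 2: $T$ contains exactly one item from each list.** Expanding each logarithm to first order in $p_i-\bar p_g$ gives

$$\frac{h(u)}u=\sum_{t=1}^\ell\sum_{j\ge1}A_{t,j}\,\sigma^{1-N-t-j}(\sigma u)^{j-1}+O(C\sigma^{-2N-2}),$$

where $|A_{t,j}|\le4N^5$. Suppose that $2\le\nu\le2d$ and that $A_{t,j}=0$ whenever $t+j<\nu$. For each $t$, the terms with $t+j>\nu$ are dominated by a geometric series of ratio $N^2/\sigma$. Hence (10) holds with

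$$\beta=\sigma^{1-N-\nu},\qquad P(w)=\sum_{t+j=\nu}A_{t,j}\,w^{j-1}.$$

Each nonzero coefficient of $P$ is the first nonzero term of its sequence $(A_{t,j})_j$. By Lemma 5(b), $P$ is even and meets the conditions of Lemma 4.

If the graph is not 3-colorable, take $\nu:=\min\{t+j:A_{t,j}\ne0\}$. Lemma 3(b) gives $\nu\le\ell+d\le2d$. Then $P\ne0$, so $F(T)\ge\beta_0^2\sigma^{-1-o(1)}$.

If the graph is 3-colorable, take the choice from Lemma 3(a) and $\nu=2d$. Then $P=0$, so $F(T)\le\beta_0^2\sigma^{-2+o(1)}$.

**Completing the reduction.** We have shown that

$$U(S^*)\ge U_0-\beta_0^2\sigma^{-2+o(1)}\quad\text{if the graph is 3-colorable,}$$
$$U(S^*)\le U_0-\beta_0^2\sigma^{-1-o(1)}\quad\text{otherwise.}$$

The instance has $n=2^{O(N^2\log N)}$ items. Changing every $x_i$ and $p_i$ by at most $\iota$, within $[0,1]$, changes every $U(S)$ by at most $3n\iota$. We can therefore round the data and $U_0$ to $O(N^2\log^2N)$ bits with total error at most $\beta_0^2\sigma^{-2}$.

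Each rounded number can be computed in time $\mathrm{poly}(\sigma)$ by truncating the series for $\Lambda$. Indeed, the relevant Taylor coefficients are at most $e^{O(N)}4^{-j}$, and $|\Delta^j\rho|\le2^j$ for $j\ge1$.

Let $\epsilon:=\beta_0^2\sigma^{-2}/n$. Since $U(S^*)\le n$, a $(1-\epsilon)$-approximate selection has objective above $U_0-\beta_0^2\sigma^{-3/2}$ exactly when the graph is 3-colorable. Finally, $\log(|\mathcal I|/\epsilon)=O(N^2\log^2N)$. An algorithm as in the theorem would thus decide 3-colorability in time

$$\exp\big(N^{2c+o(1)}\big)=\exp\big(n_0^{2c/(3-8\gamma)+o(1)}\big)=2^{o(n_0)},$$

contradicting ETH. $\square$

#### A.5.1 Proof of Lemma 2

Choose a constant $m_0$ with $\varphi(m_0)/m_0\le\gamma/4$. For a prime $m>2^{m_0}$, let

$$N:=\frac{2^{m_0m}-1}{2^{m_0}-1}=\prod_{b\mid m_0}\Phi_{bm}(2),$$

where $\Phi$ denotes a cyclotomic polynomial. Take the least such $m$ with $N^{3-8\gamma}\ge n_0$. Ratios of consecutive primes tend to one, so $N^{3-8\gamma}\le n_0^{1+o(1)}$.

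**Part (a).** Clearly $|H|\le2m_0m=O(\log N)$. Each factor is odd, exceeds one, and is at most $3^{\varphi(m_0)m}\le2^{\gamma m_0m/2}\le N^\gamma$. The same bound gives $2^m\le N^\gamma$.

We use the standard fact that if a prime $\varpi$ divides $\Phi_{bm}(2)$, then $bm=\varpi^i\operatorname{ord}_\varpi(2)$ for some $i\ge0$. If $i\ge1$, then $\varpi$ is the largest prime factor of $bm$, namely $m$. This gives $\operatorname{ord}_m(2)\le m_0$, contradicting $m>2^{m_0}$.

Hence $\operatorname{ord}_\varpi(2)=bm$. It follows that the factors are pairwise coprime and that all their prime divisors exceed $m$.

**Part (b).** The units $a\equiv1\pmod{N/q}$ run through all units modulo $q$. The products $aj$ thus take $\varphi(q/\gcd(j,q))\ge m>m_0$ values, all congruent modulo $N/q$.

On the other hand, $J$ is covered by the $m_0$ sets $2^{bm}\cdot[-2^md,\,2^md]$ with $0\le b<m_0$. Since $2^{m+1}d<N/q$, each of these contains at most one element of any residue class modulo $N/q$. Some $aj$ therefore lies outside $J$. $\square$

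#### A.5.2 Proof of Lemma 3

Identify $\mathbb Z_N$ with $\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_f}$. For a factor $q$, a *$q$-line* is a residue class modulo $N/q$. Its points differ only in the coordinate belonging to $q$.

Let $\Gamma:=\prod_{i=1}^f\{1,\dots,(N_i-1)/2\}$, so that $|\Gamma|=\Omega(N)$. Since $f\ge2$, no line meets both $\Gamma$ and $-\Gamma$. For a function $\xi$ on $\mathbb Z_N$, write $\hat\xi(j):=\sum_g\xi(g)\zeta^{gj}$.

**Routing the edges.** Place the vertices on the points of $\Gamma$, at most $W:=\lceil n_0/|\Gamma|\rceil$ per point, and orient the edges. They form a bipartite multigraph between two copies of $\Gamma$, of degree at most $4W$. By König's theorem, it splits into $4W$ matchings. Assign each matching an intermediate point of $\Gamma$, using each point at most $\lceil4W/|\Gamma|\rceil$ times.

Route each edge from its tail to its intermediate point, and from there to its head. In each half, correct the coordinates in the order $1,\dots,f$, and omit steps that do not move.

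Each ordered pair of points is joined by at most $2\lceil4W/|\Gamma|\rceil$ half-routes. For each $i$, a given point is the position after $i$ corrections for exactly $|\Gamma|$ ordered pairs. So every point is visited $O(W+N)=O(N^{2-8\gamma})$ times.

Each point stores a color in $\{0,1,2\}$ for each of its vertices and each of its visits. We impose two *local rules*: the first visit of a route has the color of the tail, and the last visit has a color different from that of the head. The graph is 3-colorable if and only if these rules can be met with equal colors at the two ends of every step.

**From steps to line sums.** A $q$-line contains $O(N^{2-7\gamma})$ steps. Label them by distinct pairs $(w,i)$ with $0\le i<\varphi(N)$. Since $\varphi(N)=N^{1-o(1)}$, it suffices to use $N^{1-7\gamma+o(1)}$ values of $w$.

For each pair $(q,w)$, define a function $\xi$ as follows. Every step along a $q$-line with label $(w,i)$ contributes $\zeta^i$ times its starting color at its starting point. It also contributes $-\zeta^i$ times its ending color at its ending point. Extend $\xi$ from $\Gamma$ to an odd function on $\mathbb Z_N$ that is zero outside $\pm\Gamma$. Its values have size at most $2N$.

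The powers $\zeta^i$ with $i<\varphi(N)$ are linearly independent over $\mathbb Q$. So the steps encoded by $\xi$ preserve colors exactly when $\xi$ sums to zero on every $q$-line. By Fourier inversion modulo $N/q$, this is equivalent to

$$\hat\xi(j)=0\qquad\text{whenever }q\mid j.\tag{11}$$

**The lists.** For each $\xi$, let $d_q:=q\lfloor d/q\rfloor\ge d/2$. Let $b$ range over the multiples of $d_q$ in $[0,N]$, and $a$ over the units congruent to $1$ modulo $N/q$. The function $\xi_b(g):=(\zeta^{bg}+\zeta^{-bg})\xi(g)$ is odd, and

$$\hat\xi_b(j)=\hat\xi(b+j)-\hat\xi(b-j).\tag{12}$$

Introduce auxiliary odd functions $\psi_{b,a}:\mathbb Z_N\to\mathbb Z[\zeta]$, with values of size at most $4N^3$. They must obey a third local rule, $\sum_a\psi_{b,a}(g)=N\xi_b(g)$. For each index $t=(q,w,b,a,s)$ with $0\le s<|H|$, define

$$v_t(g):=\sum_{h\in H}\zeta^{hs}\,\tau_{ha}\big(\psi_{b,a}(g)\big).$$

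This element lies in $\mathcal O$ and has size at most $4N^4$. Since $v_t$ is odd,

$$\mathrm i\,\Theta_{t,j}=\hat v_t(j)=\sum_{h\in H}\zeta^{hs}\,\tau_{ha}\Big(\hat\psi_{b,a}\big((ha)^{-1}j\big)\Big).\tag{13}$$

Number the indices $t$ as $1,\dots,\ell$. Their count satisfies

$$\ell\le N^{1-7\gamma+o(1)}\cdot O(N^{2\gamma})\cdot N^\gamma\cdot O(\log N)\le d.$$

A *state* at $g\in[k]$ specifies the colors stored at $g$ or $-g$, if any, and all the values $\psi_{b,a}(g)$. Let $L_g$ consist of the vectors $(v_t(g))_t$ of the states that obey the local rules. There are $3^{O(N^2)}N^{O(N\ell)}=2^{O(N^2\log N)}$ states, and we enumerate them.

**Proving (a).** A proper coloring gives functions $\xi$ satisfying (11). By (12), each $\hat\xi_b$ also vanishes on the multiples of $q$. For $q\nmid j$, use Lemma 2(b) to choose $a(j)$ with $a(j)j\notin J$. Since $J=-J$, we can arrange that $a(-j)=a(j)$. Set

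$$\psi_{b,a}(g):=\sum_{j:\ q\nmid j,\ a(j)=a}\hat\xi_b(j)\,\zeta^{-gj}.$$

These functions are odd, have values of size at most $4N^3$, and sum over $a$ to $N\xi_b$. Moreover, $\hat\psi_{b,a}(j')=0$ whenever $aj'\in J$. For $j\le2d$, the point $j'=(ha)^{-1}j$ has $aj'=h^{-1}j\in J$. Hence every term of (13) vanishes.

**Proving (b).** Pick a state for each chosen vector. Fix $\xi$, and let $j\in[1,d]$ be a multiple of $q$. As $s$ varies, (13) is a homogeneous Vandermonde system with the distinct nodes $\zeta^h$. So all its unknowns vanish.

Taking $h=1$ and using $a^{-1}j=j$, we get $\hat\psi_{b,a}(j)=0$. Summing over $a$ gives $\hat\xi_b(j)=0$. By (12), $\hat\xi(b+j)=\hat\xi(b-j)$.

For $b=0$, this and the oddness of $\hat\xi$ prove (11) on $[0,d_q]$. For each later $b$, it extends (11) from $[b-d_q,b]$ to $[b,b+d_q]$. Thus (11) holds in full, and the graph is 3-colorable. $\square$

#### A.5.3 Proof of Lemma 4

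Since $h(0)=0$, formula (9) gives

$$F(T)=\frac1{2\pi}\int_{-\pi}^\pi\cos^{4\sigma^2}(\omega/2)\,G(u)\,\frac{e^{h(u)}-1-h(u)}{u^2}\,d\omega.$$

For $|\omega|>N^2/\sigma$, the kernel is at most $e^{-N^4/2}$ and the remaining factors are at most $\sigma^2e^{O(N)}$. This range contributes at most $\beta^2\sigma^{-2}$, because $\beta\ge e^{-O(N^2\log^2N)}$.

In the remaining range, write $\omega=y/\sigma$ with $|y|\le N^2$. Up to errors $O(C/\sigma)$, the kernel equals $e^{-y^2/2}$, and $\sigma u=\mathrm iy$, $G(u)=1$ and $h(u)=0$. By (10),

$$\frac{e^h-1-h}{u^2}=\frac{\beta^2}2\big(P(\mathrm iy)^2+O(C/\sigma)\big).$$

The integral of $e^{-y^2/2}P(\mathrm iy)^2$ over $|y|>N^2$ is also $O(C/\sigma)$. Therefore

$$F(T)=\frac{\beta^2}{4\pi\sigma}\Big(\int_{\mathbb R}e^{-y^2/2}P(\mathrm iy)^2\,dy+O(C/\sigma)\Big).$$

This settles the case $P=0$.

Otherwise, $P(\mathrm iy)$ is a nonzero *real* polynomial in $y$, because $P$ is even. Let $j$ be its degree and $a$ its leading coefficient. Expanding in Hermite polynomials shows that the integral is at least $\sqrt{2\pi}\,j!\,a^2\ge1/C$. This dominates the error term, since $C=\sigma^{o(1)}$. $\square$

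#### A.5.4 Proof of Lemma 5

A nonzero algebraic integer has norm at least one in absolute value. If its degree is at most $2N$ and its conjugates are bounded by $N^{O(1)}$, its absolute value is therefore at least $1/C$. We call this the *norm bound*.

**Part (a).** The numbers $\bar p_g$ are distinct and nonzero, so $j\le k$ by the Vandermonde determinant. If $j=1$, apply the norm bound to

$$32\sum_g\alpha_g\bar p_g=3\sqrt2\sum_g\alpha_g+\sum_g\alpha_g(\zeta^g+\zeta^{-g}).$$

If $j>1$, this number is zero. Since $\sqrt2\notin\mathbb Q(\zeta)$ for odd $N$, we get $\sum_g\alpha_g=0$.

For $i\ge1$, let $E_i:=\sum_g\alpha_g(\zeta^{gi}+\zeta^{-gi})$. The quantity $2\cos(i\theta_g)$ is a polynomial in $\bar p_g$ of degree $i$, with leading coefficient $32^i$. Hence $E_1=\dots=E_{j-1}=0$, and

$$E_j=32^j\sum_g\alpha_g\bar p_g^{\,j}\ne0.$$

If $j$ were even, we would have $E_j=\tau_2(E_{j/2})=0$. So $j$ is odd, and the norm bound for $E_j$ gives the lower bound.

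**Part (b).** The ratio $\sin(j\theta_g)/\sin\theta_g$ is a polynomial in $\bar p_g$ of degree $j-1$, with leading coefficient $32^{j-1}$. So the two sequences have the same first nonzero index $j$, and at that index $|\Theta_{t,j}|=32^{j-1}|A_{t,j}|$.

Now let $E_i:=\mathrm i\,\Theta_{t,i}=\sum_gv_t(g)(\zeta^{gi}-\zeta^{-gi})$. Every $v_t(g)$ is fixed by $\tau_2$, so again $E_{2i}=\tau_2(E_i)$, and $j$ is odd. The element $E_j$ has size at most $4N^5$, and the norm bound completes the proof. $\square$
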